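# Below Error One Half, Bayesian Learning Curves Cannot Jump and PAC Guarantees Are Free

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines when a concept learning algorithm can be asymptotically Bayes optimal for an arbitrary prior and also have a PAC guarantee in all IID settings, at the same sample size. The dividing line is error rate one half. A guarantee of error bounded below one half can be added at a cost in Bayes risk that vanishes uniformly over all priors. A guarantee at one half can cost a constant at every sample size. The reason is a general limit on phase transitions: a discontinuity of a Bayesian learning curve near sample size $m$ that starts below error one half is spread over $\Omega(\sqrt m)$ examples. No noise, dimension bound or geometric structure is assumed. The exponent and the threshold are optimal, and for all-or-nothing transitions we obtain the optimal constant.

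## 1 INTRODUCTION

A Bayesian algorithm is optimal when the target is drawn from its prior. A PAC algorithm has a guarantee whenever the data are IID. McAllester [14] described the choice between them as a tradeoff between generality and performance, and introduced PAC-Bayesian theorems in the hope of having both. His closing question, on PAC-Bayesian posteriors, has since been answered [15, 4]. Those results supply the guarantee, but they do not show that the performance of Bayes is retained. Bayesian classification itself can overfit when its assumptions fail [7, 20]. We ask whether the tradeoff is real: how much Bayes risk must be given up to obtain a PAC guarantee? Constrained Bayes problems of this general kind go back to Hodges and Lehmann [11].

The obvious approach is to hold out some examples and use them to choose between the Bayes classifier and a PAC classifier. Kearns, Mansour, Ng and Ron [12] identified the difficulty. Learning curves can have phase transitions [8, 10, 3], so the examples held out might be exactly the ones that were needed. For parity functions, a bounded number of examples takes the Bayes error from nearly $1/2$ to nearly $0$. Other ways of testing an algorithm at its full sample size face the impossibility results of Luo and Barber [13].

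We show that such sudden learning cannot occur once any classifier has reached error below one half. This holds for every prior, every instance distribution and every fixed finite set of labels. The proof shows that a sudden transition must multiply the predicted probability of almost every observed label by a common factor, and that this is impossible if the label can already be guessed more often than not. It follows that the tradeoff vanishes below one half. An example shows that it persists at one half.

The closest earlier results are of three kinds. First, the pinning lemma [16, 18] shows that a few more examples matter little at *most* sample sizes, and the argument of Chayes, Chayes, Fisher and Spencer [6] gives a window of width $\sqrt m$ when the sample size is Poisson. Both apply to parities, so neither can give a result at a prescribed sample size. Second, Wilson [19] bounds the width of a transition when many of the sampled items are irrelevant, and sample amplification [2] hides synthetic examples among real ones. For an arbitrary noise-free prior every example may be informative, and a single wrong label exposes a synthetic example. Third, channel dispersion [17] gives the width of the transition for decoding a message from a finite codebook. Here the prior is arbitrary and the transition may reveal only part of the target. We know of no earlier bound in this generality.

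The proof borrows the idea that fluctuations of the disorder round a first-order transition, which Aizenman and Wehr [1] made rigorous for lattice systems. The selection of a scale in corollary 2 resembles Chatterjee's quantitative version of their argument [5].

## 2 NOTATIONAL CONVENTIONS

An example is a pair $z=(x,y)$ of an instance and one of $k\ge2$ labels. Classifiers may be stochastic, and $g(z)$ denotes the probability that $g$ gives label $y$ to $x$. The error rate of $g$ under a distribution $D$ on examples is $\epsilon_D(g)=1-E_{z\sim D}\,g(z)$. The sets of concepts in [14] are classifiers in this sense. All functions are assumed measurable.

A *Bayesian setting* consists of an instance distribution $\mu$ and a prior on targets. A target $t$ is a conditional distribution of labels given instances, with noise-free concepts as a special case. One draws $t$ from the prior, and then draws examples $z_1,z_2,\ldots$ independently from $D_t=\mu(dx)\,t(y|x)$. We write $\epsilon_t$ for $\epsilon_{D_t}$. The letters $z$ and $z'$ denote further independent examples from the same target.

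Let $p_n(z)$ be the posterior probability of label $y$ at $x$ given $z_1,\ldots,z_n$. The Bayes classifier $b_n$ selects a label maximizing $p_n$, and is defined arbitrarily on samples that the prior excludes. It does not depend on $\mu$. The *Bayes regret* of an algorithm $B$ on a sample $S$ of size $m$ is $E\,\epsilon_t(B(S))-E\,\epsilon_t(b_m)$. The learning curve in log loss, studied in [9], is

$$H_n=E\ln\frac1{p_n(z)} .$$

It is nonincreasing and lies in $[0,\ln k]$. The distance between two predictors is

$$d(p,p')=E_{x\sim\mu}\ \frac12\sum_y|p(x,y)-p'(x,y)| .$$

The Bayes error falls by at most $E\,d(p_i,p_j)$ between sample sizes $i$ and $j$.

For $i\le j$ the difference $\Delta=H_i-H_j$ is the expected relative entropy of $p_j$ with respect to $p_i$. We use two standard consequences.

$$E\,d(p_i,p_j)\le\sqrt{\Delta/2},\qquad E\left|\ln\frac{p_j(z)}{p_i(z)}\right|\le\Delta+\sqrt{2\Delta}. \tag{1}$$

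The first is Pinsker's inequality. The second holds because the logarithm has mean $\Delta$ and, by $\ln s\le s-1$, its negative part has mean at most $E\,d(p_i,p_j)$.

## 3 FOUR THEOREMS

The first two theorems concern learning curves and the last two concern the tradeoff. Before each pair we recall the standard result that it goes beyond.

**Preliminary Theorem 1** *In any Bayesian setting, if $n$ is drawn uniformly from $u$ consecutive sample sizes, then $E\,d(p_n,p_{n+v})\le\sqrt{v\ln k/(2u)}$.*

This is a form of the pinning lemma. The differences $H_n-H_{n+v}$ sum to at most $v\ln k$, and (1) applies.

Our first theorem holds at every location. It considers a short window of $v$ examples between two long stretches. If little is learned in the long stretches, and the error is already below one half, then little is learned in the window.

**Theorem 1** *Consider any Bayesian setting, any integers $a\ge0$ and $w,v\ge1$, and any classifier $g$ computed from the first $a$ examples. Define $\theta>0$ by*

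$$\theta^2=(H_a-H_{a+w})+(H_{a+w+v}-H_{a+2(w+v)})+\frac{(v\ln k)^2}{w}.$$

*Then for $a\le j\le a+w+v$ we have*

$$E\big[(1-2\epsilon_t(g))_+\ d(p_a,p_j)\big]\le30\,\theta .$$

The drop across the window, $H_{a+w}-H_{a+w+v}$, does not appear in $\theta$. The weight on the left uses the error on the actual target. Error averaged over the prior would not suffice, as one sees by mixing a prior on parities with a single constant concept.

Theorem 1 rests on the following description of sudden transitions, which is proved in section 4.

**Flatness Lemma:** *Take $a=0$ and $n=w+v$, and suppose $\theta\le1$. Then the gain $\xi(z)=\ln(p_n(z)/p_0(z))$ satisfies*

$$E\,|\xi(z)-\xi(z')|\le22\,\theta .$$

For parities the gain is $\ln2$ on almost every example. We now prove theorem 1 by showing that below one half a nearly constant gain must be nearly zero.

It suffices to treat $a=0$ with $g$ fixed. For general $a$, condition on the first $a$ examples and on $g$. The posterior defines a new Bayesian setting whose curve $H'$ satisfies $E\,H'_i=H_{a+i}$, and Jensen's inequality for the square root gives the result. We may also assume $\theta\le1$, since the left side is at most $1$.

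Let $e=1-\epsilon_t(g)$ be the accuracy of $g$. We first show that it is concentrated. The empirical accuracy on $z_1,\ldots,z_w$ estimates $e$ with mean squared error at most $1/(4w)$, so the posterior mean $E[e\,|\,z_1,\ldots,z_w]$ does too. This posterior mean differs from $Ee$ by at most $d(p_0,p_w)$. By (1),

$$E|e-Ee|\le\frac1{2\sqrt w}+\frac{\theta}{\sqrt2}\le2\theta. \tag{2}$$

Next fix $z_1,\ldots,z_n$. Let $P$ and $Q$ be the distributions on examples with instance distribution $\mu$ and label probabilities $p_n$ and $p_0$ respectively. Define

$$d=d(p_0,p_n),\qquad f=(1-\exp(-\xi))_+,$$

$$\Gamma=E_{P\times P}|f(z)-f(z')|,\qquad \Lambda=E_Pg-E_Qg .$$

The measure $fP$ is the positive part of $P-Q$, so $E_Pf=d$. At each instance, $|p_n(x,y)-p_0(x,y)|$ is at most the total variation distance between the two label distributions, and $\sum_y g(x,y)=1$. Hence $\int g\,d|P-Q|\le d$. Since $2(P-Q)_+=|P-Q|+(P-Q)$, we obtain

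$$2E_P[fg]\le d+\Lambda .$$

The covariance of $f$ and $g$ under $P$ is $\frac12E_{P\times P}[(f(z)-f(z'))(g(z)-g(z'))]$, which is at least $-\Gamma/2$. So we also have

$$2E_P[fg]\ge2d\,(E_Qg+\Lambda)-\Gamma .$$

Combining these inequalities and using $E_Qg=Ee$ gives

$$(2Ee-1)_+\,d\le\Gamma+|\Lambda| . \tag{3}$$

This is the step at which the number one half appears.

We now average over the sample. Since $\Lambda=E[e\,|\,z_1,\ldots,z_n]-Ee$, inequality (2) gives $E|\Lambda|\le2\theta$. The function $f$ takes values in $[0,1]$ and is $1$-Lipschitz in $\xi$, so the flatness lemma gives $E|f(z)-f(z')|\le22\theta$. Given the sample, $z$ and $z'$ each have law $P$. Their conditional mutual information is $H_n-H_{n+1}\le\theta^2$, because instances are independent of the target. By Pinsker's inequality, their joint law is within expected total variation $\theta$ of $P\times P$. Therefore $E\,\Gamma\le23\theta$, and (3) yields

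$$(2Ee-1)_+\,E\,d(p_0,p_n)\le25\,\theta .$$

The sequence $p_j$ is a martingale and $d$ is convex, so the same bound holds with any $j\le n$ in place of $n$. By (2), replacing $(2Ee-1)_+$ with $(2e-1)_+$ inside the expectation adds at most $4\theta$. This proves theorem 1.

The first corollary applies to limiting learning curves of the kind studied in statistical mechanics.

**Corollary 1** *Consider a sequence of Bayesian settings with $k$ labels, indexed by $N$. Suppose $H_{\lfloor sN\rfloor}\to h(s)$ for all $s\ne s_0$ near $s_0$, where $h(s_0-)>h(s_0+)$. Suppose also that, for some $s_1<s_0$ and $\gamma>0$, some algorithm given $\lfloor s_1N\rfloor$ examples has error at most $1/2-\gamma$ with probability tending to $1$. Then there are $\eta,c>0$ such that, for large $N$,*

$$H_j\ge h(s_0-)-\eta\quad\text{and}\quad H_{j+v}\le h(s_0+)+\eta\qquad\text{imply}\qquad v\ge c\sqrt N .$$

To prove this, let $I=h(s_0-)-h(s_0+)$. Entropy is uniformly continuous on the label distributions. So there is $d_0>0$, depending only on $I$ and $k$, such that $H_i-H_{i'}\ge I/2$ implies $E\,d(p_i,p_{i'})\ge d_0$. Choose $\eta\le I/4$ with $8\eta\le(\gamma d_0/30)^2$. Then choose $\rho>0$ so small that

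$$s_0-2\rho>s_1,\qquad h(s_0-2\rho)<h(s_0-)+\eta,\qquad h(s_0+2\rho)>h(s_0+)-\eta .$$

We may assume $v\le\sqrt N$, and monotonicity then forces $j=(s_0+o(1))N$. Apply theorem 1 to $d(p_a,p_{j+v})$ with $w=\lfloor\rho N\rfloor$ and $a=j-w$. For large $N$ the left side is at least $\gamma d_0$, and each of the two drops in $\theta^2$ is at most $2\eta$. Hence $(v\ln k)^2\ge4\eta w$, as required.

The second corollary assumes nothing about the shape of the curve. It shows that below one half every drop of fixed size takes polynomially many examples.

**Corollary 2** *For every $k$ and $\alpha\in(0,1)$ there is a constant $C$ such that the following holds in every Bayesian setting. If $v\ge1$, $m\ge u\ge(2v)^C$, and $g$ is computed from the first $m-u$ examples, then*

$$E\big[(1-2\epsilon_t(g))_+\ d(p_{m-v},p_m)\big]\le\alpha .$$

For the proof, put $\eta=\alpha/85$ and $J=\lceil\ln k/\eta^2\rceil$, and let $K$ be the least even integer with $K\ge8(\ln k)^2/\eta^2$. Define $v_0=v$ and $v_{i+1}=Kv_i^2$. Then $Kv_J=(Kv)^{2^J}$, so a suitable $C$ ensures $v_J\le u$.

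The numbers $H_{m-v_i}-H_{m+v_i}$ are nondecreasing in $i$ and lie in $[0,\ln k]$. So for some $i<J$ the increase from $i$ to $i+1$ is at most $\eta^2$. Apply theorem 1 with window length $2v_i$, with $w=v_{i+1}/2$, and with $a=m-v_i-w$, which is at least $m-u$. The two long stretches lie in $[m-v_{i+1},m-v_i]$ and $[m+v_i,m+v_{i+1}]$. Thus

$$\theta^2\le\eta^2+8(\ln k)^2/K\le2\eta^2 .$$

Using the theorem for $j=m-v$ and $j=m$, together with the triangle inequality, gives the bound $60\sqrt2\,\eta\le\alpha$.

When the transition goes from knowing nothing to knowing everything, the least possible width can be found exactly.

**Theorem 2** *Let $q$ be a label distribution under which $\ln(1/q(y))$ has mean $I>0$ and variance $V$. Consider a sequence of Bayesian settings, indexed by $N$, in which the label has distribution $q$ under every target. Suppose there is a probability distribution function $F$ such that*

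$$H_{\lfloor N+s\sqrt N\rfloor}\to I\,(1-F(s))$$

*at all continuity points of $F$. Then $F$ has variance at least $V/I^2$.*

The proof is at the end of section 4. The familiar random coding example attains the bound. Let an instance be a vector of $M=\lceil\exp(NI)\rceil$ independent labels drawn from $q$, and let the target report one uniformly chosen coordinate. Given $j$ observed labels, each wrong coordinate remains consistent independently with probability $\prod_{i\le j}q(y_i)$.

Suppose $V>0$ and $j=\lfloor N+s\sqrt N\rfloor$. The logarithm of the conditional expected number of wrong survivors, divided by $\sqrt N$, is asymptotically normal with mean $-sI$ and variance $V$. When it is negative no wrong coordinate survives, and the log loss tends to $0$. When it is positive many survive, and the log loss tends to $I$. So $F$ is normal with variance exactly $V/I^2$.

For $q=(1/2+\gamma,\,1/2-\gamma)$ with small $\gamma$, this window has width of order $\gamma\sqrt N$. Thus the square root in corollary 1 is optimal. For $\gamma=0$ the expected number of wrong survivors is about $2^{N-j}$, and the window has bounded width. Thus the threshold of one half is optimal.

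We now turn to the tradeoff. The standard result is the following consequence of Hoeffding's inequality.

**Preliminary Theorem 2** *Let $\hat\epsilon(g)$ and $\hat\epsilon(h)$ be the error rates of two classifiers on $v$ fresh examples from $D$. Select $h$ if $\hat\epsilon(h)\le\hat\epsilon(g)-2\beta$, and select $g$ otherwise. With probability at least $1-4\exp(-2v\beta^2)$ both estimates are accurate to within $\beta$, and the selected classifier then has error at most $\min(\epsilon_D(g),\ \epsilon_D(h)+4\beta)$.*

This lets an algorithm with $m$ examples compete with a Bayesian who has only $m-v$. The next theorem gives the Bayesian all $m$.

**Theorem 3** *For every $k$ and all $\alpha,\gamma\in(0,1/2)$ there are $c>0$ and $u_0$ with the following property. Let $m\ge u\ge u_0$, take any prior, and let $g$ be the output of any learning algorithm on the first $m-u$ examples. There is an algorithm $B$ using $m$ examples such that:*

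1. *For every instance distribution, the Bayes regret of $B$ is at most $\alpha$.*
2. *For every distribution $D$ on examples, with probability at least $1-\exp(-u^c)$,*

$$\epsilon_D(g)\le\tfrac12-\gamma\quad\text{implies}\quad\epsilon_D(B(S))\le\epsilon_D(g).$$

The constants do not depend on the prior, which may itself depend on $m$. For example, take $u=\lceil m^{1/3}\rceil$ and let $g$ minimize either of the bounds in [14]. Then $B$ satisfies that bound, evaluated on $m-o(m)$ examples, whenever its value is at most $1/2-\gamma$. The same is true of any other PAC bound. By letting $\alpha$ and $\gamma$ decrease slowly with $m$, we can make both tend to zero.

To prove theorem 3, let $C$ be the constant of corollary 2 for accuracy $\alpha\gamma/8$, and set

$$v=\lfloor u^{1/C}/2\rfloor,\qquad\beta=\min(\alpha/16,\ \gamma/4),\qquad\delta=4\exp(-2v\beta^2).$$

The algorithm estimates the error rates of $g$ and $b_{m-v}$ on the last $v$ examples. If $\hat\epsilon(g)>1/2-\gamma+\beta$, it returns $b_m$. Otherwise it chooses between $g$ and $h=b_{m-v}$ as in preliminary theorem 2. Call this second case $\mathcal A$.

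Under any $D$, both estimates are accurate except with probability $\delta$. If they are accurate and $\epsilon_D(g)\le1/2-\gamma$, then $\mathcal A$ occurs and the output is no worse than $g$. This proves the second claim with $c=1/(2C)$ and $u_0$ large.

Now suppose the data come from the prior. Regret arises only on $\mathcal A$, and by preliminary theorem 2 it is at most

$$4\beta+\delta+E\big[1_{\mathcal A}\,(\epsilon_t(b_{m-v})-\epsilon_t(b_m))\big].$$

The event $\mathcal A$ is determined by the sample and $g$. Given these, the expected difference in error is at most $2d(p_{m-v},p_m)$, since $b_{m-v}$ maximizes $p_{m-v}$. On $\mathcal A$, accurate estimates imply $1-2\epsilon_t(g)\ge\gamma$. So the regret is at most

$$4\beta+3\delta+\frac2\gamma\,E\big[(1-2\epsilon_t(g))_+\,d(p_{m-v},p_m)\big]\le\frac\alpha2+3\delta .$$

This is at most $\alpha$ when $u_0$ is large, which proves theorem 3.

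Theorem 3 has two restrictions: the guarantee applies below one half, and the prior does not tie the instance distribution to the target. Neither can be removed, even for a very weak guarantee. For binary labels, call an algorithm *safe on $D$* if, with probability at least $9/10$, its error exceeds that of the constant classifier $0$ by at most $1/10$.

**Theorem 4** *The following hold for every $m\ge1$.*

1. *There is a noise-free Bayesian setting in which every algorithm that is safe on all $D$ with $\epsilon_D(0)\le1/2$ has Bayes regret at least $1/200$.*
2. *If the instance distribution may depend on the target, the same holds for algorithms required to be safe only when $\epsilon_D(0)=1/4$.*

For the first claim, let instances be uniform on $\mathbb F_2^{m+2}$ and let targets be parities $x\mapsto\langle r,x\rangle$. The prior is uniform on the vectors with $(r_1,r_2)\ne(0,0)$. We compare it with an alternative that is uniform on the vectors with $r_1=r_2=0$. The constant $0$ has error at most $1/2$ on every parity.

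With probability more than $1/4$, the last $m$ coordinates of the $m$ instances form an invertible matrix. On this event the labels are uniform under both the prior and the alternative, so the sample has the same law under both. Exactly four parities fit the sample. One of them, $t_0$, is the target under the alternative. Under the prior, the posterior is uniform on the other three.

All four parities agree on a quarter of the instances. On each remaining instance exactly two of the other three disagree with $t_0$. So the posterior error of the Bayes classifier is $1/4$. If a classifier disagrees with $t_0$ on mass $e_1$ in the first region and mass $e_2$ in the second, its posterior error is

$$e_1+\frac{e_2}3+\frac23\Big(\frac34-e_2\Big)\ge\frac12-\frac{e_2}3 .$$

Under the alternative, safety implies that with probability at least $1/4-1/10$ the matrix is invertible and $e_2\le0.6$. This event has the same probability under the prior. On it the posterior error is at least $0.3$, and posterior regret is never negative. The Bayes regret is therefore at least $0.15\cdot0.05>1/200$.

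For the second claim, draw $r$ uniformly from $\mathbb F_2^m$. To generate an example, let $y=1$ with probability $1/4$, draw $s$ uniformly from $\mathbb F_2^m$, and set $x=(s,\langle r,s\rangle+y)$. Under the alternative, $y$ has the same law and $x$ is uniform and independent of $y$. With probability more than $1/4$ the $m$ vectors $s$ are linearly independent. On this event the two sample laws agree, and the Bayes classifier makes no errors.

A classifier that predicts $1$ on a fraction $\lambda$ of $\mathbb F_2^{m+1}$ has error $1/4+\lambda/2$ under the alternative, so safety requires $\lambda\le1/5$ with probability $9/10$. Under the prior the positive instances are uniform on half of the space, so such a classifier has error at least $(1-2\lambda)/4\ge0.15$. As before, the regret is at least $0.15\cdot0.15>1/200$.

## 4 THE FLATNESS LEMMA

We begin with a covariance inequality. Let $n=w+v$. Let $\phi$ be a bounded function of an example with mean zero under $D_t$. It may depend on $t$, and on other data that are independent of $z,z_1,\ldots,z_n$ given $t$. We claim that

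$$\left|E\,\phi(z)\ln\frac{p_n(z)}{p_w(z)}\right|\le\sqrt{\frac{E\,\phi(z)^2\cdot\operatorname{Var}W}{w+1}},\qquad W=\sum_{j=w+1}^{n}\ln\frac1{p_j(z_{j+1})}. \tag{4}$$

Write $z_0=z$, $U=(z_1,\ldots,z_w)$ and $T=(z_{w+1},\ldots,z_n)$. For a sample $S$, let $L(S)$ be minus the logarithm of the posterior probability of the labels of $T$, given $S$ and the instances of $T$. The joint probability of the labels of $z_0$ and $T$, given $U$ and all the instances, can be factored in two orders. This gives

$$p_w(z_0)\exp(-L(z_0,U))=\exp(-L(U))\,p_n(z_0),$$

and hence

$$\ln\frac{p_n(z_0)}{p_w(z_0)}=L(U)-L(z_0,U).$$

Given $t$ and $\phi$, the examples $z_0,\ldots,z_n$ are IID. Since $L(U)$ does not involve $z_0$, we have $E\,\phi(z_0)L(U)=0$. Since $L(z_0,U)$ is symmetric in $z_0,\ldots,z_w$, we have

$$E\,\phi(z_0)L(z_0,U)=E\Big[L(z_0,U)\cdot\frac1{w+1}\sum_{i=0}^w\phi(z_i)\Big].$$

The average on the right has mean zero and variance $E\,\phi(z)^2/(w+1)$. By the chain rule, $L(z_0,U)$ has the law of $W$. The Cauchy–Schwarz inequality now proves (4).

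There are $k^v$ labelings of $T$, so $P(W>v\ln k+s)\le\exp(-s)$ for $s\ge0$. It follows that

$$\sqrt{E\,W^2}\le v\ln k+\sqrt2\le3.1\,v\ln k. \tag{5}$$

To prove the flatness lemma, we would like to choose $\phi$ to detect the variation of the gain. But $\phi$ may not depend on the sample. We therefore draw a second sample of size $n$ from the same target. Let $\tilde p$ be its predictor, let $\tilde\xi=\ln(\tilde p/p_0)$, and let $p^*$ be the predictor based on both samples together. Define

$$\phi(z)=E_{z'\sim D_t}\operatorname{sign}\big(\tilde\xi(z)-\tilde\xi(z')\big).$$

Then $|\phi|\le1$, and $\phi$ has mean zero under $D_t$ by antisymmetry. The two samples have the same law given $t$, so

$$E|\xi(z)-\xi(z')|=E|\tilde\xi(z)-\tilde\xi(z')|=2E\,\phi(z)\tilde\xi(z).$$

Now write

$$\tilde\xi=\ln\frac{p_n}{p_w}+\ln\frac{p_w}{p_0}+\ln\frac{p^*}{p_n}-\ln\frac{p^*}{\tilde p}.$$

By (4) and (5), the first term contributes at most $3.1\,\theta$ to $E\,\phi\tilde\xi$. Each of the other three compares predictors based on nested samples. The corresponding drops are $H_0-H_w$, $H_n-H_{2n}$ and $H_n-H_{2n}$, each at most $\theta^2$. By (1) and $\theta\le1$, each of these terms has expected absolute value at most $2.5\,\theta$. Thus $E\,\phi\tilde\xi\le11\,\theta$, which proves the flatness lemma.

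Finally we derive theorem 2 from (4). We may assume $V>0$ and discard labels with $q(y)=0$. Take $\phi(z)=\ln(1/q(y))-I$, which has mean zero and variance $V$ under every target. Let $\pm A$ be continuity points of $F$, and put $w=\lfloor N-A\sqrt N\rfloor$ and $n=\lfloor N+A\sqrt N\rfloor$. Then

$$E\,\phi(z)\ln\frac{p_n(z)}{p_w(z)}=V+E\,\phi(z)\ln p_n(z)-E\,\phi(z)\ln\frac{p_w(z)}{q(y)} .$$

We have $E|\ln p_n(z)|=H_n\to I(1-F(A))$. The expected relative entropy of $p_w$ with respect to $q$ is $I-H_w\to IF(-A)$, and this controls the last term as in (1). Since $\phi$ is bounded, the right side tends to $V$ when first $N$ and then $A$ tend to infinity.

It remains to bound the variance of $W$. Let $Y_j$ be the entropy of $p_j(x,\cdot)$ averaged over $x\sim\mu$. The difference $W-\sum_{j=w+1}^nY_j$ is a sum of $O(\sqrt N)$ martingale differences with bounded second moments, so its variance is $O(\sqrt N)$. The average of $p_j(x,\cdot)$ over $x$ is $q$, so concavity of entropy gives $0\le Y_j\le I$. Also $E\,Y_j=H_j$. Therefore

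$$\operatorname{Cov}(Y_i,Y_j)\le I\min(H_i,H_j)-H_iH_j .$$

Writing $\bar F=1-F$ and summing over $i$ and $j$, bounded convergence gives

$$\limsup_{N\to\infty}\frac{\operatorname{Var}W}{N}\le I^2\int_{-A}^{A}\!\int_{-A}^{A}\big[\min(\bar F(s),\bar F(s'))-\bar F(s)\bar F(s')\big]\,ds\,ds' .$$

The double integral is the variance of a draw from $F$ clipped to $[-A,A]$, so it is at most $\operatorname{Var}F$. Inequality (4) now gives $V\le\sqrt{V I^2\operatorname{Var}F}$, which is theorem 2.

## 5 DISCUSSION

For concept learning, the tradeoff between generality and performance has a sharp boundary. Guarantees of error bounded below one half are asymptotically free under every prior, while a guarantee at one half can cost a constant. The algorithm that achieves this uses the prior only through two calls to the Bayes classifier.

The bounds on whole transitions in corollary 1 and theorem 2 are optimal. We do not claim this for corollary 2, which covers arbitrary parts of a transition. Its exponent $C$ is exponential in $1/\alpha^2$. As a result, for fixed $k$ and $\gamma$, the regret proved in theorem 3 decreases only like $(\ln\ln u)^{-1/2}$. It is open whether every drop of fixed size below one half takes $\Omega(\sqrt m)$ examples, and whether the regret can be made polynomially small for all noise-free priors. It is also open whether the dependence on the number of labels can be removed.
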